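# Causal attribution maps from passive time-series recordings

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable attribution maps tell us which latent factors a neuron reflects, but not what the neuron does to those factors. That effect is confounded by the latent state and is usually measured by stimulation. We prove that passive recordings generically determine it. We consider noisy neurons that both encode and drive a hidden diffusion on an unknown closed manifold of dimension $d$, with nonparametric dynamics, tuning and feedback. Suppose that the tuning and feedback of two of the neurons lie in a certain open dense set. Then, among all models of dimension at most $d$ and up to redundant copies of states, the law of the recording determines the manifold, the dynamics, the encoding and causal maps of all neurons, and the response to every stimulation. No labels, interventions, instruments or negative controls are needed. The key is that Regev's central polynomial for $(d+1)\times(d+1)$ matrices turns first-order differential operators in dimension $d$ into functions. It combines real neurons into virtual ones that read the latent state without moving it. Neither genericity nor the dimension bound can be dropped.

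## 1 Introduction

A neuron can take part in a population code in two ways. Its activity can reflect the state of the circuit, and it can change that state. Strong tuning is compatible with having no influence at all, so an account of a neuron's contribution needs both directions.

Schneider et al. (2025) gave a guarantee for the first direction. Their method, xCEBRA, inverts the Jacobian of a regularized contrastive encoder to find the zero pattern of the map from latents to neurons. In their generative model, neurons are noise-free functions of the latents and do not act on them.

We consider the second direction. If a fluctuation of a neuron predicts a later change of the latent state, the neuron may have caused the change. It may also have revealed a change that unrecorded neurons had already caused. In linear Gaussian models these explanations cannot be separated, even when the latent dimension is known (Lindquist and Picci, 2015).

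Here we show that generic nonlinear models do separate them. Specifically:

1. We define causal attribution maps for a process with feedback and hidden confounding in Section 2.
2. We construct combinations of correlations that cancel all feedback, and depend only on the latent dimension, in Section 3.
3. We prove that two generic neurons make the whole model identifiable in Section 4. The other neurons and the latent dynamics are unrestricted, and competing models need not be generic.
4. We show that both hypotheses are needed in Section 5, and give explicit conditions for attractor models in Section 6.

**Related Works.** Identifiability results for latent variable models allow increasingly general observation noise (Hälvä et al., 2021; Zheng et al., 2025), but this noise does not enter the latent state. Interventional state-space models predict responses to stimulation and have recently been extended to nonlinear dynamics (Nejatbakhsh and Wang, 2025; Tolle et al., 2026). They learn the effect of an input from stimulation data.

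Without interventions, hidden confounding is commonly handled by *auxiliary variables*, namely instruments (Thams et al., 2022) or negative controls (Miao et al., 2018). Other results use *parametric structure*, such as linear dynamics with non-Gaussian noise (Geiger et al., 2015) or families of Hawkes processes (Jung and Lee, 2026). The closest nonparametric work is that of Hu and Shum (2012). They allow feedback in discrete time, under invertibility and normalization conditions imposed on every candidate model. Wendland et al. (2026) derive continuous-time adjustment formulas by assuming observability of the latent state. To our knowledge, generic nonparametric identification without such assumptions was not known. We credit the mathematical sources of our proof in Section 7.

## 2 Identifiable causal attribution maps

We work in continuous time. The variable $x_i(t)$ is the cumulative activity of neuron $i$, so binned activity is an increment of $x_i$. Vector fields act on functions by differentiation, and functions act by multiplication.

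**Definition 1 (Data generating process with feedback).** Let $Z$ be a compact connected smooth manifold without boundary, of dimension $d\ge1$. The latent state $z_t\in Z$ and the recording $x(t)\in\mathbb R^D$ satisfy $x(0)=0$ and the Stratonovich equations

$$
\begin{aligned}
dx_i&=\big(g_i(z)+u_i(t)\big)\,dt+dB_i,\\
dz&=V_0(z)\,dt+\sum_{k=1}^m V_k(z)\circ dW_k+\sum_{i=1}^D N_i(z)\circ dx_i .
\end{aligned}\tag{1}
$$

The tuning functions $g_i$ and the vector fields $V_k,N_i$ are smooth, and $V_1,\dots,V_m$ span every tangent space. All $B_i,W_k$ are independent standard Brownian motions. The *stimulation* $u$ is a bounded measurable function of time. The recording is *passive* if $u=0$.

The noise $W$ represents unrecorded neurons. For $u=0$, the generator of $z$ is

$$
L=L_0+\sum_i\big(g_iN_i+\tfrac12N_i^2\big),\qquad L_0=V_0+\tfrac12\sum_kV_k^2. \tag{2}
$$

We write $P_t=e^{tL}$. We draw $z_0$ from the unique invariant law $\mu$, independently of the noise. The law of (1) depends on the $V_k$ only through $L_0$, which can be any smooth elliptic diffusion generator. A *model* is therefore a tuple $M=(Z,L_0,g,N)$. We do not require $g$ to be injective, or $D\ge d$.

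**Definition 2 (Attribution maps).** The *encoding map* is the Jacobian $J_g(z)$. The *causal map* is $N(z)=(N_1(z),\dots,N_D(z))$. The *effective connectivity* is $K_{ij}=N_ig_j$.

To first order, a brief pulse of area $\varepsilon$ delivered to neuron $i$ moves the state by $\varepsilon N_i(z)$. It changes the rate of neuron $j$ by $\varepsilon K_{ij}(z)$.

We call a model *factorized* if $Z=Z_1\times\dots\times Z_G$ is a product of hyperspheres and the second-order part of $L_0$ defines a product Riemannian metric. The drift may couple the factors. Such a model has two *binary maps* at each state. One records whether $dg_i$ is nonzero along $Z_j$, which is the connectivity studied by Schneider et al. (2025). The other records whether $N_i$ has a nonzero component along $Z_j$.

**Definition 3 (Coverings).** A model $M'$ *covers* $M$ if there is a finite smooth covering map $\pi:Z'\to Z$ such that, for all $i$ and all smooth $\phi$,

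$$
g'=g\circ\pi,\qquad N_i'(\phi\circ\pi)=(N_i\phi)\circ\pi,\qquad L_0'(\phi\circ\pi)=(L_0\phi)\circ\pi .
$$

The models are *isomorphic* if $\pi$ is a diffeomorphism.

A cover only duplicates states, as when a ring is traversed twice. Under every stimulation, $(\pi(z'),x')$ has the same initial law and generator as $(z,x)$. The two models thus predict the same response.

## 3 Passive readouts

Encoder gradients do not isolate the causal map. Consider the optimal encoder $f_t=\mathbb E_t[\phi(z_t)]$, where $\mathbb E_t$ conditions on the recording up to time $t$. By the filtering equation (Fujisaki et al., 1972), its sensitivity to the newest increment $dx_i$ is

$$
\mathbb E_t[N_i\phi]+\operatorname{Cov}_t(\phi,g_i).
$$

The first term is influence and the second is evidence. The same mixture appears in the correlations of the recording, through the first-order operators

$$
X_i=N_i+g_i .
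$$

For lags $\tau_1,\dots,\tau_{k-1}\ge0$, define

$$
C_{i_1\dots i_k}(\tau)=\mu\big(X_{i_1}P_{\tau_1}X_{i_2}\cdots P_{\tau_{k-1}}X_{i_k}1\big). \tag{3}
$$

**Proposition 1.** In a passive recording, the increments over disjoint bounded intervals $I_1<\dots<I_k$ satisfy

$$
\mathbb E\prod_{l=1}^k x_{i_l}(I_l)=\int_{I_1\times\dots\times I_k}C_{i_1\dots i_k}(t_2-t_1,\dots,t_k-t_{k-1})\,dt. \tag{4}
$$

For any $T>0$, two models have the same passive law on $[0,T]$ if and only if all their functions (3) agree.

The proof is in Appendix A.2. At zero lags, it shows that the recording determines

$$
\langle\Pi\rangle:=\mu\big(\Pi(X_1,\dots,X_D)1\big)
$$

for every real noncommutative polynomial $\Pi$. Our task is to split each $X_i$ into its two parts.

**Definition 4 (Passive readout).** A polynomial $\Pi$ is *passive* in a model if the operator $\Pi(X)$ is multiplication by a function. This function is its *readout*.

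In (3), a passive polynomial behaves like a neuron with no feedback. We need polynomials that are passive in every competing model, since the feedback is unknown.

Set $n=d+1$. For noncommuting variables $a=(a_1,\dots,a_{n^2})$, let $m_k(a)=a_{(k-1)^2+1}\cdots a_{k^2}$, and let $a_\sigma$ be the tuple permuted by $\sigma$. *Regev's polynomial* is

$$
R_n(a;b)=\sum_{\sigma,\tau\in S_{n^2}}\operatorname{sgn}(\sigma)\operatorname{sgn}(\tau)\;m_1(a_\sigma)m_1(b_\tau)\cdots m_n(a_\sigma)m_n(b_\tau).
$$

We put $\Omega_d(U)=R_n(U;U)$. Theorem 1 below shows that this is a function whenever $U_1,\dots,U_{n^2}$ are first-order operators, meaning sums of a vector field and a function.

Linear combinations and commutators of first-order operators are again of first order. We may therefore take the $U_j$ to be Lie polynomials in $X_1,\dots,X_D$. We call the resulting functions *Regev readouts*.

**Definition 5 (Nondegeneracy).** A model of dimension $d$ is *nondegenerate* if finitely many Regev readouts form a smooth embedding $F:Z\to\mathbb R^k$.

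**Obtaining attribution maps.** Let $\Pi=(\Pi_1,\dots,\Pi_k)$ be the polynomials that define $F$. For every ordinary polynomial $p$,

$$
\begin{aligned}
\mu\big(p(F)\big)&=\langle p(\Pi)\rangle,\\
\mu\big(p(F)\,g_i\big)&=\langle p(\Pi)X_i\rangle,\\
\mu\big(p(F)\,N_iF_l\big)&=\langle p(\Pi)[X_i,\Pi_l]\rangle .
\end{aligned}\tag{5}
$$

The right sides are linear in the correlations of the recording. They give the normal equations for polynomial regression of $g_i$ and $N_iF$ on the latent coordinates $F$. As the degree grows, these regressions converge in $L^2(\mu)$ to the tuning functions and the causal map.

## 4 Identifiability of the causal map

We first show that Regev readouts cancel all feedback (Theorem 1). We then deduce identifiability (Theorem 2) and show that its hypothesis is generic (Theorem 3).

**Theorem 1.** For any $(d+1)^2$ smooth first-order operators $U$ on a manifold of dimension at most $d$, the operator $\Omega_d(U)$ is multiplication by a function. There are first-order operators on $\mathbb R^d$ for which this function is a nonzero constant.

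*Proof.* See Appendix A.3. ∎

**Theorem 2.** Assume

- The models $M$ and $M'$ have dimensions $d$ and $d'\le d$, and the same passive law on some window $[0,T]$ with $T>0$.
- $M$ is nondegenerate. More generally, it suffices that finitely many polynomials are passive in both models and that their readouts embed $Z$.

Then

- $d'=d$ and $M'$ covers $M$. The encoding maps, the causal maps and the dynamics correspond, and the recordings have the same law under every stimulation.
- The models are isomorphic if $g'$ is injective or $M'$ is nondegenerate.

*Proof sketch.* By Theorem 1, the same polynomials give functions $F$ on $Z$ and $F'$ on $Z'$. These have the same moments, and hence the same image, so $\pi=F^{-1}\circ F'$ is well defined. Commutators with functions of $F$ then match the feedback and the diffusion coefficients. The dimension bound forces $\pi$ to be a covering, and an ergodic argument matches the drifts on every sheet. Appendix A.4 has the full proof. ∎

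Let $\mathcal D$ be the space of smooth first-order operators on $Z$, with the $C^\infty$ topology. An element of $\mathcal D$ specifies the tuning and feedback of one neuron.

**Theorem 3.** For every latent manifold $Z$ there is an open dense set $\mathcal G\subset\mathcal D^2$ with the following properties.

- Every model with $(X_1,X_2)\in\mathcal G$ is nondegenerate, whatever its generator $L_0$ and its other neurons.
- There is a finite-dimensional subspace $Q\subset\mathcal D$ such that, for every $(X_1,X_2)$, we have $(X_1+q_1,X_2+q_2)\in\mathcal G$ for Lebesgue-almost every $(q_1,q_2)\in Q^2$.

*Proof.* See Appendix A.5. ∎

Two generic neurons therefore suffice in every latent dimension, and we need not know which two they are. All other neurons may have any pattern of zeros in either attribution map.

**Corollary 1.** Two nondegenerate models with the same passive law are isomorphic, with no prior bound on their dimensions. If both are factorized, then after one relabeling of the factors, both binary maps agree at all corresponding states.

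*Proof.* Apply Theorem 2 with the model of larger dimension as $M$. The isomorphism preserves $L_0$, so it is an isometry of the associated metrics. A hypersphere is not a product of manifolds of positive dimension. By Proposition 3 in Appendix A.1, the isometry permutes the factors. ∎

Nondegeneracy can also be checked on a fitted model. Suppose that model reproduces the passive law, is nondegenerate, and has at least the true dimension. Then Theorem 2 shows that its causal predictions are correct.

## 5 Limits of identifiability

Let $\bar K_{ij}=\mu(K_{ij})$ be the average effect of neuron $i$ on neuron $j$.

**Theorem 4.**

- **(a) Genericity is needed.** On the unit sphere $S^d\subset\mathbb R^{d+1}$, let $M(\alpha,\beta)$ have $L_0=\frac12\Delta$, $g_i=\alpha z_i$ and $N_i=\beta\nabla z_i$ for $i\le d+1$. Then $M(\alpha,\beta)$ and $M(\alpha+d\beta,-\beta)$ have the same passive law. For $\alpha,\beta>0$, the matrix $\bar K$ is positive definite in the first model and negative definite in the second.
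- **(b) The dimension bound is sharp.** For every model of dimension $d$ and every $c\in\mathbb R^D$, there is a model of dimension $d+1$ with the same passive law and with $\bar K'=\bar K-cc^\top$.

*Proof.* See Appendix A.6. ∎

In (a), weak tuning with excitatory feedback is indistinguishable from stronger tuning with inhibitory feedback, although both tuning maps are embeddings. In (b), one extra dimension lets the average effect of a given neuron on another take any value. If the original model is nondegenerate, Corollary 1 shows that all these higher-dimensional alternatives are degenerate.

## 6 Application to attractor models

Knowledge of the circuit allows simpler passive polynomials. In ring and torus models with additive inputs, the fields $N_i$ are constant and hence commute. In every model with commuting feedback,

$$
[X_i,X_j]=K_{ij}-K_{ji}
$$

is a passive readout. Its mean is the jump of the cross-correlogram at lag zero. If these functions embed $Z$, Theorem 2 identifies the model among all models of dimension at most $d$ with commuting feedback.

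For example, take a head-direction ring with $g_i=p_i\cos\theta+q_i\sin\theta$ and $N_i=w_i\partial_\theta$. For $w\ne0$, the readouts span the functions $c\cdot\partial_\theta g$ with $c\perp w$. If $p,q,w\in\mathbb R^D$ are linearly independent, this span contains $\cos\theta$ and $\sin\theta$. Three neurons then suffice, for any latent drift.

## 7 Discussion

**Negative controls.** A channel known to have $N_i=0$ plays the role of a negative control, and $X_i$ is then passive. Theorem 1 supplies such controls when every recorded channel drives the latent state.

**Filtering and operator algebras.** Studying a filter through the algebra generated by its operators goes back to Brockett and Clark (1980). Formula (4) is of a standard type; see Tilloy (2018) for its quantum counterpart. Our contribution is to locate the functions inside this algebra without knowing the model.

**Polynomial identities.** The weight count in the proof of Theorem 1 follows work on identities of vector fields (Razmyslov, 1994; Dzhumadil'daev, 2002). In particular, Razmyslov obtained multiplication operators from alternating polynomials in the adjoint representation. We use the fact that for first-order operators the count balances at exactly $(d+1)^2$, where Formanek's theorem gives nonvanishing. The transversality argument for Theorem 3 adapts arguments for generic controllability (Lobry, 1972; Agrachev and Sarychev, 2020).

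## 8 Conclusions

For generic nonlinear latent dynamics with feedback, the passive law determines both what each neuron encodes and what stimulating it would do.

The result assumes continuous-time recordings, a closed latent manifold, and Gaussian private noise that is independent of the hidden noise. It also assumes that stimulation acts through the same pathway as a neuron's own fluctuations. It does not contain the theorem of Schneider et al. (2025), since a model with no feedback at all is degenerate in our sense.

We prove no finite-sample rate. The polynomial $\Omega_d$ has degree $2(d+1)^2$, so (5) is an identification formula and not a practical estimator. Theorem 2 applies, however, to any procedure that recovers the passive law within the model class. Sample complexity and spiking observations remain open.

# Appendix

## A Proofs

### A.1 Preliminaries

We use the following standard facts about elliptic diffusions on a closed connected manifold. The transition densities and the invariant density are smooth and positive. The semigroup $P_t$ is strongly continuous and analytic on every Sobolev space. For smooth $\phi$, we have $(P_t\phi-\phi)/t\to L\phi$ in $C^\infty$.

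We also restate two published results.

**Proposition 2** (Formanek, 1987; see Procesi, 2021, Theorem 4.13). For tuples $a,b$ of $n^2$ real $n\times n$ matrices,
$$R_n(a;b)=c_n\det(a)\det(b)\,I,\qquad c_n\ne0.$$
Here $\det(a)$ is the determinant of the tuple viewed as $n^2$ vectors in $\mathbb R^{n^2}$.

**Proposition 3** (Eschenburg and Heintze, 1998; see also Foertsch and Lytchak, 2008, Theorem 1.1). Any two decompositions of a compact connected Riemannian manifold into indecomposable Riemannian factors of positive dimension have the same factor foliations, up to order.

### A.2 Proof of Proposition 1

For smooth $\phi$, the process $(P_{\varepsilon-s}\phi)(z_s)$ is a martingale on $[0,\varepsilon]$. Its covariation with $x_i$ has density $(N_iP_{\varepsilon-s}\phi)(z_s)$. Itô's product rule gives

$$
\mathbb E_z\big[x_i(\varepsilon)\phi(z_\varepsilon)\big]=\int_0^\varepsilon\big(P_s(g_i+N_i)P_{\varepsilon-s}\phi\big)(z)\,ds .
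$$

Apply this on $I_k,\dots,I_1$ in turn, using the Markov property. Together with $\mu P_t=\mu$ and $P_t1=1$, this proves (4).

The functions (3) are continuous on $[0,\infty)^{k-1}$ and real analytic in each positive lag. By (4), the law on $[0,T]$ determines them on $(0,T/k)^{k-1}$. Analytic continuation in one lag at a time, followed by continuity, determines them everywhere.

Conversely, $g$ is bounded, so by Girsanov's theorem the law of $x$ on $[0,T]$ has a square-integrable density with respect to Wiener measure. By the Wiener chaos decomposition, constants and products of increments over disjoint intervals span a dense subspace of that $L^2$ space. The moments (4) therefore determine the density. ∎

### A.3 Proof of Theorem 1

**Cancellation.** Fix a point $z$ of a manifold of dimension $k\le d$, and a chart around it. Let $\mathfrak m^j$ be the smooth functions whose derivatives of order less than $j$ vanish at $z$. For $j\le0$ this means all smooth functions. Say that an operator has *weight* $w$ if it maps $\mathfrak m^j$ into $\mathfrak m^{j+w}$ for every integer $j$. Weights add under composition.

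A first-order operator $v+h$, with vector part $v$, has

- weight $-1$ always;
- weight $0$ if $v(z)=0$, which is $k$ linear conditions;
- weight $1$ if also $Dv(z)=0$ and $h(z)=0$, which is $k^2+1$ further conditions.

Now $n^2=d+(d^2+1)+d$. The vectors $c\in\mathbb R^{n^2}$ for which $\sum_jc_jU_j$ satisfies the first group of conditions form a subspace of dimension at least $d^2+d+1$. Those for which it satisfies both groups form a subspace of this one, of dimension at least $d$.

Choose a basis adapted to these subspaces. We obtain an invertible constant matrix $G$ such that the tuple $GU$ consists of $d$ operators of weight $-1$, $d^2+1$ of weight $0$, and $d$ of weight $1$.

Each monomial of $\Omega_d(GU)$ contains each of these operators exactly twice, so it has weight $0$. Since $R_n$ is multilinear and alternating in each tuple, $\Omega_d(GU)=(\det G)^2\,\Omega_d(U)$. Hence $\Omega_d(U)$ preserves $\mathfrak m^1$. Applying it to $\phi-\phi(z)$ gives

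$$
(\Omega_d(U)\phi)(z)=\phi(z)\,(\Omega_d(U)1)(z).
$$

The point $z$ was arbitrary, so $\Omega_d(U)$ is multiplication by $\Omega_d(U)1$.

**Nonvanishing.** On $\mathbb R^d$, let $e_0=1$ and $e_a=z_a$ for $1\le a\le d$. Define

$$
\delta_0=1-\sum_az_a\partial_a,\qquad \delta_b=\partial_b\quad(1\le b\le d),\qquad E_{ab}=e_a\delta_b\quad(0\le a,b\le d).
$$

The $E_{ab}$ are first-order operators. They satisfy $E_{ab}e_b=e_a$ and $E_{ab}e_c=0$ for $c\ne b$. They thus preserve the $n$-dimensional space of affine functions and act on it as the matrix units. By Proposition 2, $\Omega_d(E)1=c_n\ne0$. ∎

### A.4 Proof of Theorem 2

If $M$ is nondegenerate, the polynomials defining its embedding are passive in $M'$ by Theorem 1, because $d'\le d$. It suffices to treat the more general hypothesis. Let $F$ and $F'$ be the readouts in the two models, where $F:Z\to\mathbb R^k$ is an embedding.

Consider pairs $(S,S')$ of continuous linear operators on $C^\infty(Z)$ and $C^\infty(Z')$, with the topology of pointwise convergence. Let $\mathcal P$ be the closure of the unital algebra generated by the pairs $(X_i,X_i')$ and $(P_t,P_t')$. Composition is separately continuous, so $\mathcal P$ is an algebra. It contains $(F_l,F'_l)$ and $(L,L')$. By Proposition 1 and continuity,

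$$
\mu(S1)=\mu'(S'1)\qquad\text{for all }(S,S')\in\mathcal P. \tag{6}
$$

**Step 1: the map $\pi$.** By (6), $\mu(p(F))=\mu'(p(F'))$ for every polynomial $p$. The laws of $F$ and $F'$ have compact support, so they coincide. Since $\mu$ and $\mu'$ have full support, $F(Z)=F'(Z')$. Hence

$$\pi=F^{-1}\circ F':Z'\to Z$$

is smooth and onto.

Every $\phi\in C^\infty(Z)$ can be written as $\Phi\circ F$ with $\Phi$ smooth on $\mathbb R^k$. Approximate $\Phi$ by polynomials in $C^\infty$ on a ball containing $F(Z)$. This gives $(\phi,\phi\circ\pi)\in\mathcal P$.

Conversely, for any two smooth functions $f,f'$,

$$
(f,f')\in\mathcal P\quad\Longrightarrow\quad f'=f\circ\pi. \tag{7}
$$

To see this, subtract $(f,f\circ\pi)$ and square. Then (6) gives $\mu'\big((f'-f\circ\pi)^2\big)=0$.

**Step 2: $\pi$ is a covering.** Let $\Gamma(\phi,\psi)=L(\phi\psi)-\phi L\psi-\psi L\phi$, and define $\Gamma'$ likewise. By ellipticity, $\Gamma$ is an inner product on the differentials $d\phi,d\psi$. The operator $[[L,\phi],\psi]$ is multiplication by $\Gamma(\phi,\psi)$. Therefore (7) gives

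$$
\Gamma'(\phi\circ\pi,\psi\circ\pi)=\Gamma(\phi,\psi)\circ\pi. \tag{8}
$$

Pullback by $\pi$ is thus injective on cotangent spaces, so $\pi$ is a submersion. Since $d'\le d$, we get $d'=d$, and $\pi$ is a local diffeomorphism. By compactness it is a finite covering. Every differential operator on $Z$ now has a unique lift to $Z'$.

**Step 3: feedback and tuning.** The operator $[X_i,\phi]$ is multiplication by $N_i\phi$. By (7), $N_i'(\phi\circ\pi)=(N_i\phi)\circ\pi$. So $N_i'$ is the lift of $N_i$.

Similarly, $[L,F_l]$ is the sum of the vector field $\Gamma(F_l,\cdot)$ and the function $LF_l$. To separate the two inside $\mathcal P$, we use the following fact, proved in Step 4:

$$
L'\text{ is the lift of }L. \tag{9}
$$

Given (9), subtract $(LF_l,(LF_l)\circ\pi)$ from $([L,F_l],[L',F_l'])$. This shows that $\mathcal P$ contains $\Gamma(F_l,\cdot)$ paired with its lift.

These vector fields span every tangent space, because $F$ is an immersion. By a partition of unity, $N_i=\sum_l\phi_l\,\Gamma(F_l,\cdot)$ with smooth coefficients $\phi_l$. Hence $(N_i,N_i')\in\mathcal P$. Subtracting this pair from $(X_i,X_i')$ gives $(g_i,g_i')\in\mathcal P$, and (7) yields $g_i'=g_i\circ\pi$.

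**Step 4: proof of (9).** This step uses only Steps 1 and 2. Apply (6) to products $\phi_0P_{t_1}\phi_1\cdots P_{t_r}\phi_r$. It follows that the processes $z$ and $\pi(z')$ have the same law.

Let $\tilde L$ be the lift of $L$, with semigroup $\tilde P_t$ and invariant law $\tilde\mu$ on the connected manifold $Z'$. The $\tilde L$-diffusion started at a point $a$ is the path lift, from $a$, of the $L$-diffusion started at $\pi(a)$.

Fix $t>0$ and $\phi,\psi\in C^\infty(Z')$. The kernel $\tilde P_t$ has a positive continuous density, so the ergodic theorem holds from every starting point. Almost surely, each of the finitely many continuous lifts $\tilde z$ of the path $z$ therefore satisfies

$$
\frac1r\sum_{j=0}^{r-1}\phi(\tilde z_{jt})\,\psi(\tilde z_{(j+1)t})\longrightarrow\tilde\mu(\phi\,\tilde P_t\psi). \tag{10}
$$

This is a measurable property of the path $z$, so it also holds almost surely for $\pi(z')$. One lift of $\pi(z')$ is $z'$ itself. Taking expectations in (10) for this stationary lift gives

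$$
\mu'(\phi\,P_t'\psi)=\tilde\mu(\phi\,\tilde P_t\psi).
$$

The choice $\psi=1$ gives $\mu'=\tilde\mu$. It follows that $P_t'=\tilde P_t$ for all $t$, which proves (9).

**Step 5: conclusion.** The objects $L'$, $N'$ and $g'$ are the lifts of $L$, $N$ and $g$. By (2), $L_0'$ is the lift of $L_0$, so $M'$ covers $M$.

Both $g'$ and all Regev readouts of $M'$ are constant on the fibers of $\pi$. If either separates points, $\pi$ is injective and hence a diffeomorphism. ∎

### A.5 Proof of Theorem 3

Let $\mathcal G$ be the set of pairs $(X_1,X_2)$ for which finitely many Regev readouts built from $X_1,X_2$ embed $Z$. Each readout depends continuously on the pair, and embeddings of a compact manifold form an open set. So $\mathcal G$ is open, and it has the first property by definition. We prove the second property, which implies density.

Set $r=2n^2$. Let $J_z$ be the space of $r$-jets at $z$ of first-order operators, that is, of Taylor expansions of their coefficients up to order $r$. The value and differential of $\Omega_d(U)$ at $z$ depend only on the jets of $U$ in $J_z$.

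Call $(X_1,X_2)$ *full* if the Lie algebra it generates maps onto $J_z\oplus J_y$ for all $z\ne y$.

**Step 1: full pairs lie in $\mathcal G$.** Let $z\ne y$. Choose a tuple $U$ in the Lie algebra whose jets vanish at $y$ and agree at $z$, in a chart, with those of the operators $E$ of Appendix A.3. Then $\Omega_d(U)(z)=c_n\ne0=\Omega_d(U)(y)$. So Regev readouts separate points.

Next, let $\chi$ be a smooth function on $\mathbb R$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\Omega_d(\chi(z_1)E)$ on $\mathbb R^d$ equals $0$ for $z_1<0$ and $c_n$ for $z_1>1$. Its derivative along $\partial_1$ is therefore nonzero at some point $p$.

Given a nonzero tangent vector $v$ at $z$, choose a chart sending $(z,v)$ to $(p,\partial_1)$. Match the jets of $\chi(z_1)E$ at $p$ by elements of the Lie algebra. The resulting readout has nonzero derivative along $v$.

By compactness of the unit tangent bundle, finitely many readouts form an immersion. This immersion separates all distinct pairs in a neighborhood of the diagonal of $Z\times Z$. The remaining pairs form a compact set, so finitely many further readouts separate them. We obtain an embedding.

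**Step 2: iterated commutators have arbitrary jets.** Put

$$e=\dim(J_z\oplus J_y),\qquad \nu=e+2d,\qquad s=(r+1)\nu .$$

Embed $Z$ in a Euclidean space with coordinates $w_a$. Let $Q$ be spanned by the operators $\psi$ and $\psi\,\nabla w_a$, where $\psi$ ranges over polynomials of degree at most $2s+1$.

The space $Q$ realizes all pairs of $s$-jets at distinct points $z,y$. Indeed, the fields $\nabla w_a$ span every tangent space. Moreover, if $\lambda$ is affine with $\lambda(y)=0\ne\lambda(z)$, then the polynomials $\lambda^{s+1}p$ with $\deg p\le s$ have zero $s$-jet at $y$ and arbitrary $s$-jet at $z$.

Fix $A=v+h\in\mathcal D$, and write $\operatorname{ad}_A=[A,\cdot\,]$. Let $O_A$ be the open set of distinct pairs $(z,y)$ with $v(z)\ne0$ and $v(y)\ne0$. For $(z,y)\in O_A$, consider the linear map

$$
H\longmapsto\Big(j_z^r\operatorname{ad}_A^{(r+1)l}H,\;\;j_y^r\operatorname{ad}_A^{(r+1)l}H\Big)_{l=0}^{\nu-1}\in(J_z\oplus J_y)^\nu . \tag{11}
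$$

We claim that its restriction to $Q$ is onto.

Near $z$, choose coordinates with $v=\partial_1$, and solve $\partial_1f=h$. Then $\exp(f)\,A\exp(-f)=\partial_1$. This conjugation acts on the coefficients of first-order operators by a pointwise invertible linear map, so it induces an isomorphism on jets. We may thus assume $A=\partial_1$.

Now $\operatorname{ad}_A$ differentiates the coefficients of $H$ along $z_1$. The $l$-th jet in (11) consists of derivatives whose order in $z_1$ lies between $(r+1)l$ and $(r+1)l+r$. These ranges are disjoint, and all total orders are at most $s$. The jets can therefore be prescribed independently. The same holds at $y$, which proves the claim.

**Step 3: almost every perturbation spans.** Call $(A,H)$ *good* if the $\nu$ entries of (11) span $J_z\oplus J_y$ for every $(z,y)\in O_A$. Tuples that fail to span form a finite union of submanifolds of codimension at least $\nu-e+1=2d+1$.

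Fix $A$ and $H$. By Step 2, evaluating (11) at $H+q$ is a submersion in $(z,y,q)$, in local trivializations of the jet bundles. The triples that fail to span thus lie in countably many submanifolds of dimension at most $\dim Q-1$. Their projection to $Q$ has measure zero. Hence $(A,H+q)$ is good for almost every $q\in Q$.

**Step 4: almost every perturbed pair is full.** Write $\tilde X_i=X_i+q_i$. For each $\theta\in\{0,1,2\}$, the map $(q_1,q_2)\mapsto(q_1+\theta q_2,q_2)$ preserves Lebesgue measure. The exceptional sets are $\sigma$-compact and hence measurable. By Step 3 and Fubini's theorem, for almost every $(q_1,q_2)$ all three pairs $(\tilde X_1+\theta\tilde X_2,\tilde X_2)$ are good.

For almost every $(q_1,q_2)$, the vector parts of $\tilde X_1$ and $\tilde X_2$ also have no common zero. A common zero imposes $2d$ independent conditions on $(q_1,q_2)$, while its location has only $d$ parameters.

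For such a perturbation, at each point the vector part of $\tilde X_1+\theta\tilde X_2$ vanishes for at most one $\theta$. Given $z\ne y$, one of the three values of $\theta$ makes it nonzero at both points. The corresponding commutators (11) span $J_z\oplus J_y$. So $(\tilde X_1,\tilde X_2)$ is full, and Step 1 completes the proof. ∎

### A.6 Proof of Theorem 4

**(a)** On the sphere, $\sum_iz_i\nabla z_i=0$ and $\sum_i(\nabla z_i)^2=\Delta$. By (2), both models have $L=\frac12(1+\beta^2)\Delta$ and uniform $\mu$.

Let $\phi$ be a spherical harmonic of degree $\ell$, so that $\Delta\phi=-\ell(\ell+d-1)\phi$. Write $z_i\phi=\phi^++\phi^-$, where $\phi^\pm$ has degree $\ell\pm1$, and $\phi^-=0$ if $\ell=0$. The identity

$$2\,\nabla z_i\cdot\nabla\phi=\Delta(z_i\phi)-z_i\Delta\phi-\phi\,\Delta z_i$$

gives

$$
X_i\phi=(\alpha-\beta\ell)\,\phi^++\big(\alpha+\beta(\ell+d-1)\big)\,\phi^- .
$$

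The operator $P_t$ preserves degrees. Thus (3) is a sum over paths of degrees that start and end at $0$. Each path steps from $\ell$ to $\ell+1$ as often as it steps back. Apart from $P_t$, the parameters therefore enter only through the products

$$
(\alpha-\beta\ell)\big(\alpha+\beta(\ell+d)\big).
$$

The substitution $(\alpha,\beta)\mapsto(\alpha+d\beta,-\beta)$ swaps the two factors. All functions (3) agree, so the passive laws agree by Proposition 1.

Finally, $K_{ij}=\alpha\beta(\delta_{ij}-z_iz_j)$, so $\bar K=\alpha\beta\frac{d}{d+1}I$. In the second model, $\alpha\beta$ is replaced by $-\beta(\alpha+d\beta)<0$.

**(b)** Let $Z'=Z\times S^1$, with angle $\theta$, and put $h_i=\sqrt2\,c_i\sin\theta$. Define

$$
N_i'=N_i+h_i\partial_\theta,\qquad g_i'=g_i+(\partial_\theta h_i),\qquad L'=L+\kappa\,\partial_\theta^2 ,
$$

and define $L_0'$ by (2). If $\sigma_0$ is the quadratic form of the second-order part of $L_0$, then that of $L_0'$ is

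$$
(\xi,\eta)\longmapsto\sigma_0(\xi)-\eta\sum_ih_i\,\xi(N_i)+\Big(\kappa-\tfrac12\sum_ih_i^2\Big)\eta^2 .
$$

By compactness, this is positive definite for large $\kappa$. So $M'$ is a model.

Let $\mathcal E$ denote averaging over $\theta$. Since $X_i'\phi=X_i\phi+\partial_\theta(h_i\phi)$, we have

$$
\mathcal EX_i'=X_i\mathcal E,\qquad \mathcal EP_t'=P_t\mathcal E,\qquad \mathcal E1=1,\qquad \mu'=\mu\,\mathcal E .
$$

All functions (3) agree, and so do the passive laws. Finally,

$$
\bar K_{ij}'=\bar K_{ij}+\mathcal E(h_i\,\partial_\theta^2h_j)=\bar K_{ij}-c_ic_j. \qquad ∎
$$
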